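\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}
\newcommand{\SSS}{\mathbb{S}}
\newcommand{\ub}{{\bf u}}

\begin{document}

\title{An elementary eigenvalue analysis of projection method based preconditioners for the Stokes equations on a rectangle}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give an elementary proof of Cai's eigenvalue theorems for projection method based preconditioners. The setting is the constant coefficient Stokes problem on a two dimensional rectangle, discretized on a staggered grid with square cells. For Dirichlet boundary conditions and mean zero pressures, the eigenvalues of the preconditioned system lie in $[\beta_h^2,1]$ for every time step, where $\beta_h$ is the best inf-sup constant of the steady problem on the same grid. For the steady problem on an $n\times n$ grid, at most $4(n-1)$ eigenvalues of the Schur complement differ from 1. The steady results take a few lines. The unsteady bound, whose original proof has a gap, follows by differentiating one quadratic form with respect to the time step parameter. We also prove directly that $\beta_h$ has a positive lower bound depending only on the aspect ratio.
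\end{abstract}

\begin{keywords}
projection method, preconditioning, Stokes equations, staggered grid, inf-sup constant
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{EIGENVALUES OF PROJECTION METHOD BASED PRECONDITIONERS}{EIGENVALUES OF PROJECTION METHOD BASED PRECONDITIONERS}

\section{Introduction}
Let $\Omega$ be a two dimensional rectangle, and let the density $\rho\ge0$ and the viscosity $\mu>0$ be constants. We are concerned with the Stokes equations
\begin{equation}\label{stokes}
\rho\frac{\partial\ub}{\partial t}-\mu\Delta\ub+\nabla p={\bf f},\qquad -\nabla\cdot\ub=0\qquad\mbox{in }\Omega .
\end{equation}
The velocity satisfies Dirichlet boundary conditions unless we say otherwise.

An implicit time step for (\ref{stokes}) on a staggered (MAC) grid \cite{HW} requires the solution of a saddle point system. Griffith \cite{Gr} preconditioned this system by one step of a projection method. In effect, the Schur complement $S$ is replaced by the approximation $\SSS$ of Cahouet and Chabard \cite{CC}. Cai \cite{Cai} stated two theorems on this preconditioner in terms of the discrete inf-sup constant $\beta$. For the steady problem, the nonzero eigenvalues lie in $[\beta^2,1]$, and at most $4(n-1)$ eigenvalues differ from 1 on an $n\times n$ grid \cite[Theorem 3.4]{Cai}. For the unsteady problem, $\beta^2\le\lambda(\SSS^{-1}S)\le1$ for every time step \cite[Theorem 3.5]{Cai}. The proof of the latter lower bound in the arXiv version relies on a false inequality (see Remark 2). Parameter independent bounds are known for the continuous problem and for finite elements \cite{BP,KO,MSW,MW,OPR}. They use tools such as regularity theory or the Bogovskii operator, and, as far as we know, they do not give the constant $\beta^2$.

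In this paper, we prove both theorems, with the best constant $\beta=\beta_h$ of each grid. The Dirichlet Laplacian is the free-slip Laplacian plus a diagonal term supported next to the walls, and $\SSS$ is exactly the free-slip Schur complement. This gives the steady theorem at once, without the generalized eigenvalue problem and the block factorization used in \cite{Cai}. It also turns the unsteady theorem into the positivity of a quadratic form on the wall unknowns. After a rescaling, that form is monotone in the time step parameter, so its positivity is inherited from the steady problem. The inf-sup stability of the scheme is well known \cite{GL,HanWu}. We include a short proof of it, so that only linear algebra and the discrete cosine basis are taken for granted.

Several ingredients come from earlier work. The matrix identities are in \cite{El}, and the idea of counting eigenvalues through a commutator is from \cite{Cai}. The comparison with slip conditions, and similar counts, go back to Kobelkov and Olshanskii \cite{KO}. The closest work is that of Pimanov, Muravleva, Oseledets and Iliev \cite{PMOI}, who treat the steady MAC Schur complement by the same splitting and the Woodbury formula. Lemma \ref{reduction} below is their calculation with a time step added. We have not found the monotonicity argument, which is in the spirit of Rellich's multiplier identities, in the literature.

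Section 2 fixes the discretization and the preconditioners. Section 3 treats first the steady and then the unsteady problem, and section 4 contains closing comments.

\section{Discretization and preconditioners}

\subsection{Time and spatial discretizations}
We use the backward Euler scheme and a MAC grid of $n_x\times n_y$ square cells of side $h$, with $n_x,n_y\ge2$. After scaling the equations and the pressure, the system matrix is
$$
M=\begin{bmatrix}A_\tau&G\\G^T&0\end{bmatrix},\qquad A_\tau=\tau I+A_0,\qquad \tau=\frac{\rho h^2}{\mu\Delta t}\ge0 .
$$
Here $G$ is the gradient and $A_0$ is the negative vector Laplacian, both for unit mesh size. The steady problem is $\tau=0$. In the notation of \cite{Cai}, $\tau=h^2/\epsilon^2$. Inner products and norms are Euclidean. The kernel of $G$ consists of the constants, and ${\bf P}$ denotes the space of mean zero pressures.

\subsection{Projection method based preconditioners}
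On ${\bf P}$, define
$$
N=G^TG,\qquad S_\tau=G^TA_\tau^{-1}G,\qquad \SSS_\tau^{-1}=I+\tau N^{-1}.
$$
Then $Q=GN^{-1}G^T$ is the orthogonal projection onto the discrete gradients. The projection preconditioner and its block triangular relatives are
$$
P_1^{-1}=\begin{bmatrix}I&-GN^{-1}\\0&\SSS_\tau^{-1}\end{bmatrix}
\begin{bmatrix}I&0\\G^T&-I\end{bmatrix}
\begin{bmatrix}A_\tau^{-1}&0\\0&I\end{bmatrix},\qquad
P_2=P_3^T=\begin{bmatrix}A_\tau&0\\G^T&-\SSS_\tau\end{bmatrix}.
$$
Multiplying out shows that $P_1^{-1}M$ and $P_2^{-1}M=(MP_3^{-1})^T$ are block upper triangular, with diagonal blocks $I$ and $\SSS_\tau^{-1}S_\tau$. It is therefore enough to study $\SSS_\tau^{-1}S_\tau$.

\subsection{Matrix representations}
For a direction with $n$ cells, define the $n\times(n-1)$ matrix $B$ by $(B^Tq)_j=q_{j+1}-q_j$, and put
$$
T_N=BB^T,\qquad T_D=B^TB,\qquad E_0={\rm diag}(1,0,\dots,0,1),\qquad T_E=T_N+2E_0 .
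$$
Let the first tensor factor refer to $x$ and the second to $y$. The matrices of the scheme are \cite{El,Cai}
$$
G=\begin{bmatrix}B^T\otimes I\\ I\otimes B^T\end{bmatrix},\qquad
A_0={\rm diag}(T_D\otimes I+I\otimes T_E,\ T_E\otimes I+I\otimes T_D).
$$
Let $H$ be the free-slip Laplacian, obtained from $A_0$ by replacing $T_E$ with $T_N$. It is positive definite. Since $T_DB^T=B^TT_N$, we have
\begin{equation}\label{split}
A_0=H+2E,\qquad HG=GN,\qquad E={\rm diag}(I\otimes E_0,\ E_0\otimes I).
\end{equation}
The matrix $E$ is the orthogonal projection onto the tangential velocities next to the walls. In a periodic direction, $B$ is replaced by the circulant difference matrix and $E_0$ by $0$, and (\ref{split}) still holds.

Let $c_0,\dots,c_{n-1}$ be the orthonormal cosine eigenvectors of $T_N$. Their entries are at most $\sqrt{2/n}$ in modulus, and $c_0$ is constant. In the two directions, the eigenvalues are
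$$
\xi_k=4\sin^2\frac{k\pi}{2n_x}\ge\Big(\frac{2k}{n_x}\Big)^2,\qquad
\eta_l=4\sin^2\frac{l\pi}{2n_y}\ge\Big(\frac{2l}{n_y}\Big)^2 .
$$
The vectors $s_k=B^Tc_k/\|B^Tc_k\|$, $k\ge1$, form an orthonormal eigenbasis of $T_D$. We expand a velocity as
$$
w=\Big(\sum_{k\ge1,\,l\ge0}w^1_{kl}\,s_k\otimes c_l,\ \sum_{k\ge0,\,l\ge1}w^2_{kl}\,c_k\otimes s_l\Big).
$$
We shall also use $\Lambda={\rm diag}(T_D\otimes I,\ I\otimes T_D)$, which is positive definite and commutes with $E$. For $k,l\ge1$, writing $\xi=\xi_k$ and $\eta=\eta_l$, the operators act on the pair $(w^1_{kl},w^2_{kl})$ by
\begin{equation}\label{symbols}
H=(\xi+\eta)I,\qquad
\Lambda=\begin{bmatrix}\xi&0\\0&\eta\end{bmatrix},\qquad
Q=\frac1{\xi+\eta}\begin{bmatrix}\xi&\sqrt{\xi\eta}\\ \sqrt{\xi\eta}&\eta\end{bmatrix}.
\end{equation}
On the remaining coefficients $w^1_{k0}$ and $w^2_{0l}$, we have $Q=1$, and $H=\Lambda$ equals $\xi_k$ and $\eta_l$, respectively.

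\section{Analysis}
The best inf-sup constant $\beta_h$ of the Dirichlet problem is given by
\begin{equation}\label{beta}
\beta_h^2=\min_{0\ne p\in{\bf P}}\ \max_{u\ne0}\frac{(Gp,u)^2}{(A_0u,u)\|p\|^2}
=\min_{0\ne p\in{\bf P}}\frac{(S_0p,p)}{\|p\|^2}.
\end{equation}
The second equality is the Cauchy--Schwarz inequality in the $A_0$ inner product. The powers of $h$ in the usual discrete norms cancel in this quotient. Hence every constant $\beta$ admissible in \cite[Lemma 3.2]{Cai} satisfies $\beta\le\beta_h$, and the bounds below imply those stated in \cite{Cai}.

\subsection{The stationary Stokes problem}

\begin{theorem}\label{steady}
{\rm(i)} For Dirichlet conditions, $0$ is a simple eigenvalue of $G^TA_0^{-1}G$, and the other eigenvalues lie in $[\beta_h^2,1]$.

{\rm(ii)} Counting multiplicities and including $0$, at most $2(n_x-1)+2(n_y-1)$ eigenvalues differ from $1$. If the $x$ direction is periodic and the $y$ direction is Dirichlet, at most $2n_x-1$ do.
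\end{theorem}

\begin{proof}
(i) The kernel is that of $G$, and the lower bound is (\ref{beta}). By (\ref{split}), $A_0\ge H$, so $S_0\le G^TH^{-1}G=G^TGN^{-1}=I$ on ${\bf P}$.

(ii) Let $p\in{\bf P}$ satisfy $EGp=0$. Then $A_0Gp=GNp$ by (\ref{split}), and therefore $S_0(Np)=G^TGp=Np$. As $N$ is invertible on ${\bf P}$, at most $1+{\rm rank}(EG)$ eigenvalues differ from 1. Now $EGp=0$ means that $p$ is constant on the ring of $2n_x+2n_y-4$ cells touching the walls. Thus ${\rm rank}(EG)=2n_x+2n_y-5$. In the periodic channel, it means that $p$ is constant on the bottom row and on the top row, so ${\rm rank}(EG)=2n_x-2$.
\end{proof}

These bounds equal the counts $60$, $124$, $31$ and $63$ computed in \cite[Table 3.1]{Cai}. The next lemma shows that the lower bound in (i) does not degenerate as the mesh is refined. The inequality $\beta_h^2\le1/2$ is needed in section 3.2.

\begin{lemma}\label{infsup}
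Let $r=\max(n_x/n_y,\,n_y/n_x)$ be the aspect ratio of $\Omega$. Then
$$
\frac1{(110\,r)^2}\le\beta_h^2\le\frac12 .
$$
\end{lemma}

\begin{proof}
{\it Upper bound.} By symmetry, assume $n_x\ge n_y$. Take $p=c_1\otimes c_0$ in (\ref{beta}). Since $\xi/(\xi+\sigma)\le\frac14(1+\xi/\sigma)$ for $\xi,\sigma>0$,
$$
\beta_h^2\le\xi_1\big((\xi_1I+T_E)^{-1}c_0,c_0\big)\le\tfrac14\big(1+\xi_1(T_E^{-1}c_0,c_0)\big).
$$
The solution of $T_Ev=(1,\dots,1)^T$ is $v_j=\frac12(j-\frac12)(n_y-j+\frac12)+\frac18$. Its mean is $(T_E^{-1}c_0,c_0)=(n_y^2+2)/12$. The Rayleigh quotient of $T_N$ at a linear vector of mean zero gives $\xi_1\le12/(n_x^2+n_x)$. The product of these two numbers is at most 1.

{\it Lower bound.} We solve $G^Tu=p$ mode by mode and cut the solution off near the walls. Split $p\in{\bf P}$ orthogonally as $p_1+p_2$, where $p_1$ contains the modes $c_k\otimes c_l$ with $\eta_l\le\xi_k$. Write $p_1=\sum_{k\ge1}c_k\otimes q_k$. Fix $k$, and put $q=q_k$ and $\xi=\xi_k$. Then $(T_Nq,q)\le\xi\|q\|^2$. Also, $q$ contains at most $1+n_y\sqrt\xi/2$ modes, so by Cauchy--Schwarz
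$$
q(j)^2\le(2/n_y+\sqrt\xi)\|q\|^2\le2r\sqrt\xi\,\|q\|^2 .
$$
Set $m=16r$ and $\tilde q(j)=\chi(j)q(j)$, where $\chi(j)=\min\{1,\ m\sqrt\xi\,j,\ m\sqrt\xi\,(n_y+1-j)\}$. At most $2/(m\sqrt\xi)$ indices have $\chi(j)<1$. Hence
$$
\|q-\tilde q\|^2\le(4r/m)\|q\|^2=\tfrac14\|q\|^2 .
$$
The increments and the end values of $\chi$ are at most $m\sqrt\xi$. Hence
$$
\big((\xi I+T_N+2E_0)\tilde q,\tilde q\big)\le\big(1+(2+2m^2)+2m^2\big)\xi\|q\|^2 .
$$
Define $u^1=\sum_k\xi_k^{-1/2}s_k\otimes\tilde q_k$, so that $(B\otimes I)u^1=\sum_kc_k\otimes\tilde q_k$. Define $u^2$ from $p_2$ in the same way, with the two directions exchanged. Then $u=(u^1,u^2)$ satisfies
$$
\|G^Tu-p\|\le\tfrac12(\|p_1\|+\|p_2\|)\le\|p\|/\sqrt2,\qquad (A_0u,u)\le(3+4m^2)\|p\|^2 .
$$
By (\ref{beta}), $\beta_h\ge(1-1/\sqrt2)/\sqrt{3+4m^2}\ge1/(110\,r)$.
\end{proof}

\subsection{The unsteady Stokes problem}
Put $K=(\tau I+H)^{-1}$. By (\ref{split}), $KG=G(\tau I+N)^{-1}$. Thus $K$ commutes with $Q$, and $\SSS_\tau=G^TKG$. Let ${\bf F}$ be the range of $E$. We first move the eigenvalue problem to ${\bf F}$.

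\begin{lemma}\label{reduction}
Let $\tau\ge0$. The eigenvalues of $\SSS_\tau^{-1}S_\tau$ are real and at most $1$. For $\theta\ge0$, they are all at least $1-\theta$ if and only if
$$
\Phi_\tau(f):=\frac\theta2\|f\|^2+\big(K(\theta I-Q)f,f\big)\ge0\qquad\mbox{for all }f\in{\bf F}.
$$
\end{lemma}

\begin{proof}
Let $J$ be the inclusion of ${\bf F}$ in the velocity space, so that $E=JJ^T$, and put $C=\frac12I+J^TKJ$. The Woodbury formula reads $A_\tau^{-1}=K-KJC^{-1}J^TK$. Since $\SSS_\tau^{-1}G^TK=N^{-1}G^T$, it gives
$$
I-\SSS_\tau^{-1}S_\tau=(N^{-1}G^TJ)\,(C^{-1}J^TKG).
$$
Exchanging the two factors preserves the nonzero eigenvalues and yields $C^{-1}J^TKQJ$. Here $C$ is positive definite and $J^TKQJ$ is symmetric positive semidefinite. So these eigenvalues are nonnegative, and they are at most $\theta$ exactly when $\theta C-J^TKQJ\ge0$.
\end{proof}

We also need one inequality in one dimension.

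\begin{lemma}\label{oned}
Let $z>0$ and $n\ge2$, and suppose that $f=(zI+T_N)w\in\mathbb{R}^n$ vanishes except in its first and last entries. If $\bar w$ is the mean of the entries of $w$, then
$$
z\sum_{j=1}^n(w_j-\bar w)^2\le(T_Nw,w)+\tfrac12\|f\|^2 .
$$
\end{lemma}

\begin{proof}
Set $w_0=w_1+f_1$ and $w_{n+1}=w_n+f_n$. Then $w_{j-1}+w_{j+1}=(2+z)w_j$ for $1\le j\le n$. Hence $w_j=aq^j+bq^{-j}$, where $q>1$ and $q+q^{-1}=2+z$.

We have $4ab\le\bar w^2$. This is trivial if $ab\le0$. Otherwise all $w_j$ have the same sign and $|w_j|\ge2\sqrt{ab}$. Since $(q-q^{-1})^2\ge4z$, it follows that
$$
z(w_j^2-\bar w^2)\le z(aq^j-bq^{-j})^2\le\tfrac14(w_{j+1}-w_{j-1})^2
\le\tfrac12(w_{j+1}-w_j)^2+\tfrac12(w_j-w_{j-1})^2 .
$$
Now sum over $j=1,\dots,n$.
\end{proof}

\begin{theorem}\label{unsteady}
For Dirichlet conditions and every $\tau\ge0$, the eigenvalues of $\SSS_\tau^{-1}S_\tau$ on ${\bf P}$ satisfy
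$$
\beta_h^2\le\lambda(\SSS_\tau^{-1}S_\tau)\le1 .
$$
In particular, the eigenvalues of $P_i^{-1}M$, $i=1,2,3$, have positive lower and upper bounds that depend only on the aspect ratio.
\end{theorem}

\begin{proof}
Take $\theta=1-\beta_h^2$ and $\gamma=2\theta-1$. By Lemma \ref{infsup}, $0\le\gamma\le\theta\le1$. By (\ref{beta}) and Lemma \ref{reduction}, $\Phi_0\ge0$ on ${\bf F}$, and we must show that $\Phi_\tau\ge0$ on ${\bf F}$. The matrix
$$
W=\tau I+2\Lambda
$$
is positive definite and commutes with $E$, so $W^{1/2}$ maps ${\bf F}$ onto itself. It therefore suffices to prove that, for each fixed $g\in{\bf F}$, the function $\tau\mapsto\Phi_\tau(W^{1/2}g)$ is nondecreasing.

Put $f=W^{1/2}g$, $w=Kf$ and $Z=W^{-1}(2\Lambda-H)$. The derivatives with respect to $\tau$ are $f'=\frac12W^{-1}f$ and $K'=-K^2$. Moreover, $Kf-W^{-1}f=Zw$. Consequently,
\begin{align}
2\frac{d}{d\tau}\Phi_\tau(f)&=\theta(W^{-1}f,f)+2\big((Q-\theta I)w,Zw\big)\notag\\
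&=\theta(W^{-1}f,f)+\big((2Q-I)w,Zw\big)-\gamma(w,Zw).\label{derivative}
\end{align}

Consider the middle term of (\ref{derivative}) on a pair $(u,v)=(w^1_{kl},w^2_{kl})$ with $k,l\ge1$. Write $a=1/(\tau+2\xi)$ and $b=1/(\tau+2\eta)$. By (\ref{symbols}), $Z=(\xi-\eta)\,{\rm diag}(a,-b)$. Using $a-b=-2(\xi-\eta)ab$, we find that the pair contributes
$$
\frac{(\xi-\eta)^2}{\xi+\eta}\Big(au^2+bv^2-4\sqrt{\xi\eta}\,ab\,uv\Big).
$$
This is nonnegative because $4\xi\eta\,ab\le1$. On the coefficients $w^1_{k0}$ and $w^2_{0l}$, we have $Q=1$ and $Z>0$. There the last two terms of (\ref{derivative}) add up to a nonnegative number, because $\gamma\le1$.

Write the first component of $f$ as $\sum_ks_k\otimes f_k$. What remains of (\ref{derivative}) is
\begin{equation}\label{rest}
\sum_{k\ge1}\frac1{\tau+2\xi_k}\Big(\theta\|f_k\|^2-\gamma\sum_{l\ge1}(\xi_k-\eta_l)(w^1_{kl})^2\Big),
\end{equation}
together with the same expression for the second component. Since $f\in{\bf F}$, the vector $f_k$ is supported at its two ends. Also, $\sum_lw^1_{kl}c_l=((\tau+\xi_k)I+T_N)^{-1}f_k$. Lemma \ref{oned} with $z=\tau+\xi_k\ge\xi_k$ therefore gives
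$$
\sum_{l\ge1}(\xi_k-\eta_l)(w^1_{kl})^2\le\tfrac12\|f_k\|^2 .
$$
As $0\le\gamma\le\theta$, the sum (\ref{rest}) is nonnegative, and so is its counterpart. This proves the monotonicity and the eigenvalue bounds. The last assertion follows from section 2.2 and Lemma \ref{infsup}.
\end{proof}

{\bf Remark 1.} The other cases considered in \cite{Cai} are easier. If both directions are periodic, then $E=0$ and $S_\tau=\SSS_\tau$, with $A_0$ inverted on the gradients. In the inviscid case $\epsilon=0$, the velocity block is $I$ and $S=\SSS=N$.

The bounds of Theorem \ref{unsteady} also hold if only the $x$ direction is periodic. A Dirichlet velocity, extended by zero on the seam, is a periodic velocity with the same divergence and no larger energy. Hence $S_0\ge\beta_h^2I$ on ${\bf P}$ for the channel too. The problem decouples over the eigenvalues $\xi$ of the periodic second difference matrix. For $\xi=0$, we have $EG=0$ and all eigenvalues equal 1. For $\xi>0$, Lemma \ref{reduction} applies with $\theta=1-\beta_h^2$ and
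$$
\Phi_\tau(f)=\frac\theta2\|f\|^2+\sum_l\frac{\theta-\xi/\sigma_l}{\tau+\sigma_l}\,|f_l|^2,\qquad\sigma_l=\xi+\eta_l,
$$
where $f_l$ are the cosine coefficients of $f$. The numerator changes sign from negative to positive at $\sigma_*=\xi/\theta$, and $\sigma/(\tau+\sigma)$ is nondecreasing in $\sigma$ and at most 1. Thus $\Phi_\tau\ge\frac{\sigma_*}{\tau+\sigma_*}\Phi_0\ge0$.

{\bf Remark 2.} The lower bound in \cite[Theorem 3.5]{Cai} is derived there from inequality (3.14) of that paper, which asserts that $(A_0u,u)\le\beta^{-2}\|G^Tu\|^2$ whenever $G^Tu\ne0$. This fails even for gradients. On an $n\times n$ grid, $u=G(c_1\otimes c_0)$ gives
$$
\frac{(A_0u,u)}{\|G^Tu\|^2}=1+\frac4{n\xi_1}\ge1+\frac{4n}{\pi^2},
$$
which is unbounded in $n$. Theorem \ref{unsteady} shows that the statement of \cite[Theorem 3.5]{Cai} is nevertheless correct.

\section{Concluding Remarks}
The steady and the unsteady theorems both come from the splitting $A_0=H+2E$. The sign and the rank of the wall term give the upper bound and the eigenvalue count. The monotonicity of $\Phi_\tau(W^{1/2}g)$ shows that the smallest eigenvalue is never below its steady value. Since that value is $\beta_h^2$ and the eigenvalues depend continuously on $\tau$, no larger lower bound holds for all time steps. The constant 110 in Lemma \ref{infsup} is not optimized. The argument uses constant coefficients and the tensor product structure of a two dimensional rectangle, and we make no claim for other domains or discretizations.

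\end{document}
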